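\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{notrem}{Notational Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Six Moment Theorem for the Whole Sample Covariance Matrix of Smooth Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sample covariance matrices formed from a $p\times n$ array of i.i.d.\ real variables having a smooth density with Gaussian-type tails. Suppose that two such densities share six moments and that $p\le c_0n$, where $c_0>0$ depends on the densities. We prove that the total variation distance between the two sample covariance matrices tends to zero, uniformly in the population covariance. This covers all eigenvalues and all eigenvectors jointly. Five moments do not suffice. A bound on $p/n$ is also necessary: for every non-Gaussian law and a nonsingular population, the distance to the Wishart law tends to one if $p/n$ is large enough.
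\end{abstract}

\section{Introduction}

Much of multivariate analysis sees the data only through the sample covariance matrix. Its exact theory rests on the Wishart distribution, and hence on Gaussian samples. For a fixed dimension $p$ and a growing sample size $n$, the central limit theorem tells us how much of that theory survives for other samples. When $p/n\to c>0$, the matrix has about $p^2/2$ free entries but is a sum of only $n$ independent terms, and this explanation is lost.

Particular functions of the matrix are nevertheless insensitive to the law of the samples. The limiting density of the eigenvalues is one of them \cite{MP}. Baik and Silverstein \cite{BS} found another in Johnstone's spiked model \cite{Johnstone}. If the underlying variables have a finite fourth moment, a population eigenvalue $\alpha>1+\sqrt c$ produces a sample eigenvalue converging to
\[
  \alpha+\frac{c\alpha}{\alpha-1},
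\]
as it does for complex Gaussian samples \cite{BBP}. They left open the determination of the limiting distributions. This problem has since been pursued one family of statistics at a time: see \cite{Paul,BV} for real Gaussian samples, \cite{BaiYao,TaoVu,KY} for eigenvalues of non-Gaussian samples, and \cite{BKYY,BY} for eigenvector projections. Recent work \cite{FMPW,ChenLyu} extends local laws and edge statistics to dependent coordinates. A related and older problem is to say in what sense the full matrix of sample eigenvectors is close to a Haar orthogonal matrix; see \cite{Silverstein} and \cite[Chapter 10]{BaiS}.

Behind these problems lies a single question. Can the entire sample covariance matrix be replaced by a Wishart matrix, so that no statistic whatever notices the change? If so, how many moments must agree, and how large may $p$ be? For smooth densities with Gaussian-type tails, we show that six moments suffice when $p$ is at most a small multiple of $n$, that five do not, and that the multiple cannot be arbitrary.

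The closest earlier result on the whole matrix that we know of is due to Bubeck and Ganguly \cite{BG}. For log-concave entries they proved that the off-diagonal part is asymptotically Gaussian in total variation when $n\gg p^3$, up to logarithms. For Gaussian samples, $p^3$ is the exact boundary of the Gaussian approximation \cite{BDER,JiangLi}, and \cite{CW} describes the Wishart law at the intermediate scales. By comparing two sample covariance matrices directly, we reach $p$ of order $n$ in place of $n^{1/3}$.

\subsection{Model}

Let $Z$ be a $p\times n$ matrix of i.i.d.\ real variables with mean $0$, variance $1$ and density $\rho=e^{-U}$. Let $T_p$ be any real non-negative definite $p\times p$ matrix. The sample covariance matrix is
\begin{equation}
  B_p=\frac1n\,T_p^{1/2}ZZ^TT_p^{1/2}.
\end{equation}
In the spiked model $T_p-I$ has bounded rank, but we shall need no condition on $T_p$. We write $\hat Z$ for the array with a second density $\hat\rho=e^{-\hat U}$, and $G$ for a standard Gaussian array.

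For $K\ge1$, let $\CC_K$ be the set of densities $e^{-U}$ with mean $0$ and variance $1$ for which $U=U_1+U_2$, where $U_1,U_2$ are smooth and
\begin{equation}\label{eq:class}
  K^{-1}\le U_1''\le K,\qquad |U_2'|\le K,\qquad |U_2''|\le K .
\end{equation}
We call $\rho$ \emph{admissible} if it lies in some $\CC_K$ and each derivative of $U$ grows at most polynomially. Log-concavity is not required.

For example, let $\xi$ be any bounded variable with mean $0$ and variance $1$, independent of $G_{11}$. Then $\sqrt{1-t}\,\xi+\sqrt t\,G_{11}$ has an admissible density for every $t\in(0,1)$. If $\xi$ has the four-point Gauss--Hermite law, this density has the first six moments of the Gaussian, although for small $t$ it consists of four narrow peaks.

\subsection{Results}

We write $\TV$ for the total variation distance between the laws of two random objects. It suffices to compare $ZZ^T$ with $\hat Z\hat Z^T$. Passing to $B_p$ cannot increase the distance, and preserves it if $T_p$ is nonsingular.

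\begin{thm}[case of small $p/n$]\label{thm1}
Let $\rho,\hat\rho$ be admissible densities whose first $k\ge2$ moments agree. There is $c_0=c_0(\rho,\hat\rho,k)>0$ with the following property. For every $\epsilon>0$ there is a constant $C$ such that
\begin{equation}\label{eq:main}
  \TV\bigl(ZZ^T,\hat Z\hat Z^T\bigr)\le C\,p^{1/2}\,n^{(3-k)/4+\epsilon}
\end{equation}
whenever $p\le c_0n$. In particular, for $k=6$ the distance is $O(n^{-1/4+\epsilon})$.
\end{thm}

Taking $\hat\rho$ to be Gaussian and using a maximal coupling, we obtain the following.

\begin{cor}\label{cor}
Let $\rho$ be admissible with the first six moments of the standard Gaussian, and let $p\le c_0n$.
\begin{itemize}
\item There is a coupling of $Z$ and $G$ such that, with probability $1-O(n^{-1/4+\epsilon})$,
\[
  B_p=\frac1n\,T_p^{1/2}GG^TT_p^{1/2}\qquad\text{simultaneously for all }T_p .
\]
\item Let $T_p=I$, and give the unit eigenvectors of $B_p$ independent uniform signs. The pair formed by the eigenvector matrix and the ordered eigenvalues is within $O(n^{-1/4+\epsilon})$ in total variation of a Haar orthogonal matrix paired with an independent Wishart spectrum.
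\end{itemize}
\end{cor}

Under these hypotheses, therefore, every distributional limit theorem for a real Wishart matrix holds for $B_p$. This includes the critical spiked limits of \cite{BV}, with arbitrary spike directions. The statistic need not be continuous, and it may involve all entries or all eigenvectors.

For densities near the Gaussian, the ratio $p/n$ may be large, and in particular may exceed $1$.

\begin{thm}[case of nearly Gaussian entries]\label{thm2}
For every $c>0$ and $k\ge2$ there is $\omega>0$ with the following property. If $\rho,\hat\rho$ are admissible, their first $k$ moments agree, and $|U''-1|\le\omega$, $|\hat U''-1|\le\omega$ on $\R$, then \eqref{eq:main} holds for all $p\le cn$.
\end{thm}

Without matching higher moments, we can still bound the relative entropy $H(\cdot\,|\,\cdot)$.

\begin{thm}[case of unmatched moments]\label{thm3}
For every $K$ there are $c_0,C>0$ such that, if $\rho\in\CC_K$ and $p\le c_0n$, then
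\[
  H\bigl(ZZ^T\,|\,GG^T\bigr)\le C\,p\,n^{3/4}.
\]
\end{thm}

Thus, if $p/n\to c\in(0,c_0)$, the relative entropy per matrix entry tends to zero. The last theorem shows that the restrictions on $p/n$ and on the moments are needed.

\begin{thm}[failure of universality]\label{thm4}
\begin{itemize}
\item[(i)] For every non-Gaussian law of $Z_{11}$ there are $c_1,c_2>0$ such that, if $p\ge c_1n$ and $n\to\infty$, then $\TV(ZZ^T,GG^T)\to1$ and eventually $H(ZZ^T\,|\,GG^T)\ge c_2np$.
\item[(ii)] Let $\rho,\hat\rho$ be admissible, with the same first five moments and different sixth moments. If $p/n\to c\in(0,\infty)$, then $\liminf\TV(ZZ^T,\hat Z\hat Z^T)>0$.
\end{itemize}
\end{thm}

\subsection{Discussion}

Let $\rho$ be a non-Gaussian admissible density with six Gaussian moments. Let $c_*(\rho)$ be the supremum of those $c$ for which $\TV(ZZ^T,GG^T)\to0$ uniformly over $p\le cn$. The theorems give
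\[
  0<c_*(\rho)<\infty,\qquad c_*(\rho)\to\infty\ \text{ as }\ \sup|U''-1|\to0 .
\]
So the whole matrix loses its universality within the proportional regime, although the limits of \cite{MP,BS} hold for every $c$. We do not determine $c_*$, nor do we prove that the distance jumps from $0$ to $1$ at a single point. A universal phase has been conjectured for the related problem of denoising $ZZ^T$ \cite{Semerjian}, and \cite{BCKO} predicts both such a phase and its breakdown.

Some regularity is indispensable, because for discrete entries the law of $ZZ^T$ is singular with respect to the Wishart law. We do not claim that admissibility is the weakest possible condition, and we treat only real samples. The results on individual statistics cited above hold under much weaker hypotheses than ours.

The proof studies the conditional law of the array given its sample covariance matrix. A comparison argument reduces Theorem \ref{thm1} to showing that two arrays with the same covariance matrix have nearly orthogonal columns. The conditional law lives on a Stiefel manifold and need not have positive curvature in the sense of Bakry and \'Emery, and we do not prove that it has a spectral gap. Instead we observe that the second array may be produced from the first by a reversible diffusion. The diffusion only has to forget the individual columns, and this follows from estimates on a set of high probability.

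Two ingredients are borrowed. Keeping the diagonal terms of the Bochner identity, to compensate for a lack of convexity, is an idea of Helffer for spin systems \cite{Helffer}; see also \cite{Ledoux}. Creating a small Gaussian component by a reverse heat flow is due to \cite{EPRSY}.

Section \ref{sec:tools} collects the results that we quote. Section \ref{sec:overlap} contains the main estimate. The theorems are deduced in Section \ref{sec:proof}.

\section{Results of D. Bakry and M. \'Emery, and two lemmas}\label{sec:tools}

\begin{notrem}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Scalar functions such as $U'$ act on arrays entry by entry. The letter $a$ denotes an index pair $(i,j)$. We put $E_a=e_ie_j^T$ and $\sym B=(B+B^T)/2$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$, uniformly in the other variables.
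\end{notrem}

Let $\M$ be a compact Riemannian manifold without boundary. Let $\mu$ be a probability measure proportional to $e^{-\Phi}d\mathrm{vol}$, with $\Phi$ smooth. Put $L=\Delta-\nabla\Phi\cdot\nabla$ and $P_s=e^{sL}$. Each $P_s$ is a Markov operator which is self-adjoint and non-negative definite on $L^2(\mu)$.

\begin{prop}[\cite{BE}; see {\cite[Chapters 3 and 4]{BGL}}]\label{prop:BE}
For smooth $f$,
\begin{equation}\label{eq:bochner}
  \int(Lf)^2d\mu=\int\Bigl(|\nabla^2f|^2+(\Ric+\nabla^2\Phi)(\nabla f,\nabla f)\Bigr)d\mu .
\end{equation}
If $\Ric+\nabla^2\Phi\ge-\kappa$ with $\kappa>0$, then
\begin{equation}\label{eq:grad}
  |\nabla P_sf|^2\le e^{2\kappa s}P_s|\nabla f|^2,\qquad
  |\nabla P_sf|^2\le\frac{\kappa}{1-e^{-2\kappa s}}\,P_s(f^2).
\end{equation}
\end{prop}

Let $N_uF(W)=\E F(e^{-u}W+\sqrt{1-e^{-2u}}\,G)$ be the Ornstein--Uhlenbeck semigroup on $\R^{p\times n}$.

\begin{lem}\label{lem:hermite}
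If $F$ is measurable, polynomially bounded and takes values in a Euclidean space, then
\[
  |D^mN_uF|^2\le m!\,(2u)^{-m}N_u|F|^2 .
\]
\end{lem}

\begin{proof}
We have $D^mN_uF(W)=(e^{2u}-1)^{-m/2}\,\E[F(e^{-u}W+\sqrt{1-e^{-2u}}\,G)\otimes H_m(G)]$, where $H_m$ is the Hermite tensor of order $m$. Apply Bessel's inequality.
\end{proof}

\begin{lem}\label{lem:stein}
Let $w$ have a density $\rho=e^{-U}\in\CC_K$. The constants below depend only on $K$ and $m$.
\begin{itemize}
\item[(i)] We have $|U(x)|\le C(1+x^2)$. The variables $w$ and $U'(w)$ are sub-Gaussian with norm at most $C$. Also $\E U'(w)=0$ and $\E wU'(w)=1$.
\item[(ii)] Let $\psi$ be continuous, with $|\psi(x)|\le1+x^2$ and $\E\psi(w)w^j=0$ for $0\le j<m$. There is a function $h$ with $|h(x)|\le C(1+x^2)$ such that
\[
  \E\psi(w)g(w)=\E h(w)g^{(m)}(w)
\]
for all smooth $g$ with polynomially bounded derivatives.
\end{itemize}
\end{lem}

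\begin{proof}
The identities in (i) follow by integration by parts. As $U'$ is $2K$-Lipschitz and $\E U'(w)=0$, we have $|U'(0)|\le2K$. Then \eqref{eq:class} gives $U'(x)\operatorname{sign}x\ge|x|/K-4K$. The normalization of $\rho$ now bounds $|U(0)|$, and
\begin{equation}\label{eq:tail}
  \rho(y)\le C\rho(x)e^{-(y-x)^2/(4K)}\qquad\text{if }0\le x\le y\text{ or }y\le x\le0 .
\end{equation}
This proves (i). For (ii), set
\[
  h(x)\rho(x)=\int_x^\infty\frac{(y-x)^{m-1}}{(m-1)!}\psi(y)\rho(y)\,dy
  =-\int_{-\infty}^x\frac{(y-x)^{m-1}}{(m-1)!}\psi(y)\rho(y)\,dy .
\]
The bound on $h$ follows from \eqref{eq:tail}, using the first formula for $x\ge0$ and the second for $x\le0$. Since $(h\rho)^{(m)}=(-1)^m\psi\rho$, integration by parts finishes the proof.
\end{proof}

\section{Estimation of the column overlaps}\label{sec:overlap}

In this section $W$ is a $p\times n$ array of i.i.d.\ variables with a smooth density $e^{-U}$ of mean $0$ and variance $1$. We work in one of two settings:
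\begin{itemize}
\item[(S)] $e^{-U}\in\CC_K$ and $p\le c_0n$;
\item[(N)] $|U''-1|\le\omega_0$ and $p\le cn$.
\end{itemize}
The constants $c_0=c_0(K)\le\frac12$ and $\omega_0=\omega_0(c)\le\frac12$ will be chosen below. All estimates are uniform over the densities allowed. In (N) the density belongs to $\CC_2$.

Let $\D(W)$ be an $m$-linear form on $\R^{p\times n}$ depending measurably on $W$. We call $\D$ \emph{equivariant} if
\[
  \D(WO)[\xi_1O,\dots,\xi_mO]=\D(W)[\xi_1,\dots,\xi_m]\qquad\text{for all }O\in O(n).
\]

\begin{prop}\label{prop:key}
In either setting, for every $m\ge1$, every equivariant $\D$ and every measurable $h$,
\begin{equation}\label{eq:key}
  \Bigl|\sum_a\E\,h(W_a)\,\D(W)[E_a,\dots,E_a]\Bigr|
  \le C\,p^{1/2}n^{1-m/4}\,\bigl(\E h(W_{11})^4\bigr)^{1/4}\bigl(\E|\D(W)|^2\bigr)^{1/2},
\end{equation}
provided the right side is finite. The constant depends only on $m$ and on $K$ or $c$.
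\end{prop}

The Cauchy--Schwarz inequality gives \eqref{eq:key} with $(pn)^{1/2}$ in place of $p^{1/2}n^{1-m/4}$. So we may assume that $n$ is large.

We first write $W=AX$, where $A$ is $p\times d$ and $X$ belongs to
\[
  \M=\{X\in\R^{d\times n}:XX^T=nI_d\}.
\]
In (S), take $d=p$, $A=(WW^T/n)^{1/2}$ and $X=A^{-1}W$. In (N), take $d=n$, $X=\sqrt n\,O$ and $A=WO^T/\sqrt n$, where $O$ is an independent Haar orthogonal matrix. Give $\M$ the metric induced by $\R^{d\times n}$. Lebesgue measure is invariant under $W\mapsto WO$. Hence, in both settings, the conditional law of $X$ given $A$ is
\[
  \mu=\mu_A\ \propto\ e^{-\Phi}d\mathrm{vol},\qquad\Phi(X)=\sum_aU\bigl((AX)_a\bigr).
\]
We denote the columns of $X$ by $x_1,\dots,x_n$. They satisfy $\sum_jx_jx_j^T=nI$, so $|x_j|\le\sqrt n$.

We need some geometry of $\M$. The normal space at $X$ consists of the matrices $BX$ with $B$ symmetric, and the projection onto it is $\zeta\mapsto\sym(\zeta X^T)X/n$. Differentiating $XX^T=nI$ twice gives the second fundamental form
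\begin{equation}\label{eq:II}
  \II(\xi,\zeta)=-\frac1n\sym(\xi\zeta^T)X .
\end{equation}
The sum of $\zeta\zeta^T$ over an orthonormal basis equals $nI$ for the ambient space and $\frac{d+1}2I$ for the normal space. Hence the trace of $\II$ is
\begin{equation}\label{eq:mean}
  \Delta X=-\theta X,\qquad\theta=1-\frac{d+1}{2n}.
\end{equation}
If $(\zeta_r)$ is an orthonormal basis of the tangent space, the Gauss equation gives
\begin{equation}\label{eq:ric}
  \Ric(\xi,\xi)=\theta|\xi|^2-\frac1n\sum_r|\sym(\xi\zeta_r^T)|^2\ge\Bigl(1-\frac{2d}n\Bigr)|\xi|^2 ,
\end{equation}
because $\sum_r|\xi\zeta_r^T|^2\le d|\xi|^2$. When $d=n$ we have $\M=\sqrt n\,O(n)$, whose Ricci curvature is exactly $\frac{n-2}{4n}$. Finally,
\begin{equation}\label{eq:hess}
  \nabla^2\Phi(\xi,\xi)=\sum_aU''(W_a)(A\xi)_a^2-\langle\Lambda,\xi\xi^T\rangle,\qquad
  \Lambda=\frac1nA^TU'(W)X^T .
\end{equation}

By a \emph{local rotation} we mean an element of $SO(n)$ which fixes all but at most three of the coordinate vectors.

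\begin{lem}\label{lem:curv}
One can choose $c_0$ and $\omega_0$ so that the following holds in either setting. There are constants $\lambda,\gamma,C>0$ and a set of matrices $A$, called regular, whose complement has negligible probability, such that for regular $A$:
\begin{itemize}
\item[(a)] $\Ric+\nabla^2\Phi\ge-n^C$ on $\M$;
\item[(b)] for every smooth $f$,
\[
  \int(Lf)^2d\mu\ge\lambda\int|\nabla f|^2d\mu-n^Ce^{-\gamma n}\sup|\nabla f|^2;
\]
\item[(c)] outside a set of $X$ of negligible $\mu$-measure, $|\Phi(XR)-\Phi(X)|\le\gamma n/2$ for all local rotations $R$.
\end{itemize}
\end{lem}

We prove the lemma in the two settings separately.

\subsection{When $p/n$ is small}

We shall choose $\delta\in(0,\frac12)$ small in terms of $K$, then $\gamma$, and finally $c_0\le\delta^2$. The constants implied by $O(\delta)$ depend only on $K$. Let $\G$ be the event that
\[
  \Bigl\|\frac{WW^T}n-I\Bigr\|\le\delta,\qquad
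  \Bigl\|\frac{U'(W)W^T}n-I\Bigr\|\le\delta,\qquad
  \|U'(W)\|\le C_1\sqrt n,\qquad
  \max_j|We_j|\le\delta\sqrt n,
\]
where $C_1=C_1(K)$ is large.

For unit vectors $y,z\in\R^p$, both $y^TWW^Tz$ and $y^TU'(W)W^Tz$ are sums of $n$ independent sub-exponential variables of mean $y\cdot z$, by Lemma \ref{lem:stein}(i). Bernstein's inequality and a net argument bound the probability that one of the first two conditions fails by $4\cdot9^{2p}e^{-\delta^2n/C}$. The third condition is the usual norm bound for sub-Gaussian matrices; see \cite[Sections 2.8 and 4.4]{Vershynin}. For the fourth, $\E\exp(|We_j|^2/C)\le2^p$ gives
\begin{equation}\label{eq:col}
  \PP\bigl(\max_j|We_j|^2>t\bigr)\le n2^pe^{-t/C}.
\end{equation}
Hence there is $\gamma=\gamma(K,\delta)>0$ such that $\PP(\G^c)\le e^{-2\gamma n}$ for all sufficiently small $c_0$.

A local rotation changes at most $3p$ entries of $W$ and preserves the sum of their squares. So $|\Phi(XR)-\Phi(X)|\le C(p+\max_j|We_j|^2)$. By \eqref{eq:col}, after decreasing $c_0$, the inequality in (c) fails with probability at most $e^{-2\sqrt n}$.

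Call $A$ regular if, conditionally on $A$, the event $\G$ fails with probability at most $e^{-\gamma n}$ and the inequality in (c) fails with probability at most $e^{-\sqrt n}$. By Markov's inequality, $A$ is regular except with negligible probability. A regular $A$ satisfies $\|A-I\|\le\delta$, so (a) follows from \eqref{eq:ric} and \eqref{eq:hess}. It remains to prove (b).

\medskip\noindent\emph{Step 1: the coordinate vector fields.}
On $\G$ we have $\|\Lambda-I\|=O(\delta)$ and $|x_j|\le2\delta\sqrt n$. Also the matrix $\nabla\Phi=AU'(W)-\sym(\Lambda)X$ has operator norm at most $C\sqrt n$. From \eqref{eq:hess},
\begin{equation}\label{eq:hess2}
  \nabla^2\Phi(\xi,\xi)=\sum_a\bigl(U''(W_a)-1\bigr)\xi_a^2+O(\delta)|\xi|^2\qquad\text{on }\G .
\end{equation}

Let $\tau_a=\nabla X_a$ be the tangential projection of $E_a$. We regard it also as a differential operator. We have $|\tau_a|\le1$ and $|\tau_a-E_a|\le|x_j|/\sqrt n$, which is $O(\delta)$ on $\G$. If $\xi=\nabla f$, then differentiating the entry $\xi_a$ along $\tau_a$ gives
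\begin{equation}\label{eq:ra}
  \tau_a\xi_a=\nabla^2f(\tau_a,\tau_a)+r_a,\qquad r_a=\langle\II(\tau_a,\xi),E_a\rangle .
\end{equation}
By \eqref{eq:II}, at every point of $\M$,
\begin{equation}\label{eq:rabound}
  |r_{ij}|\le\frac{|\xi^Tx_j|+|x_j|\,|\xi^Te_i|}{2n},\qquad\text{and so}\qquad
  \sum_ar_a^2\le\frac pn|\xi|^2\le\delta^2|\xi|^2 .
\end{equation}

By \eqref{eq:mean}, the adjoint of $\tau_a$ in $L^2(\mu)$ is
\[
  \tau_a^*=-\tau_a+b_a,\qquad b_a=(\nabla\Phi)_a+\theta X_a .
\]
Apply \eqref{eq:ra} with $f=\Phi$. On $\G$ the remainder is at most $|x_j|\,\|\nabla\Phi\|/n=O(\delta)$. Using \eqref{eq:hess2} and $\tau_aX_a=|\tau_a|^2$, we obtain
\begin{equation}\label{eq:taub}
  \tau_ab_a=U''(W_a)+O(\delta),\qquad\tau_aW_a=(A\tau_a)_a=1+O(\delta)\qquad\text{on }\G .
\end{equation}
Off $\G$, these two quantities and $b_a$ are bounded by $n^C$.

\medskip\noindent\emph{Step 2: an inequality for one vector field.}
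Fix a smooth, odd, bounded, non-decreasing function $\varphi$ with bounded derivative such that $\varphi(y)=2\sinh(4K^2y)$ for $|y|\le K+1$. Then
\begin{equation}\label{eq:varphi}
  \frac{\varphi'(y)}{2K}+(|y|-K)|\varphi(y)|\ge2\qquad\text{for all }y .
\end{equation}
Put $B=\sup|\varphi|$, which depends only on $K$. Let $y_a=b_a-U_2'(W_a)$ and $v_a=\varphi(y_a)$. By \eqref{eq:taub}, on $\G$ we have $\tau_ay_a=U_1''(W_a)+O(\delta)\ge1/(2K)$ if $\delta$ is small. Since $|b_a-y_a|\le K$, \eqref{eq:varphi} gives $\tau_av_a+b_av_a\ge2$ on $\G$. Therefore, for smooth $g$, integration by parts yields
\[
  \int(\tau_a^*g)\,v_ag\,d\mu=\frac12\int(\tau_av_a+b_av_a)g^2d\mu\ge\int g^2d\mu-n^Ce^{-\gamma n}\sup g^2 .
\]
The left side is at most $\frac{B^2}2\int(\tau_a^*g)^2d\mu+\frac12\int g^2d\mu$. Also, $\tau_a\tau_a^*-\tau_a^*\tau_a$ is multiplication by $\tau_ab_a$. Hence
\begin{equation}\label{eq:oned}
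  \int\bigl((\tau_ag)^2+(\tau_ab_a)g^2\bigr)d\mu=\int(\tau_a^*g)^2d\mu\ge B^{-2}\int g^2d\mu-n^Ce^{-\gamma n}\sup g^2 .
\end{equation}

\medskip\noindent\emph{Step 3: summation.}
Let $\xi=\nabla f$. The $\tau_a$ are the projections of an orthonormal basis, so $|\nabla^2f|^2=\sum_{a,a'}\nabla^2f(\tau_a,\tau_{a'})^2$. Keep only the terms with $a=a'$. By \eqref{eq:ra}, \eqref{eq:rabound} and the inequality $(x-r)^2\ge(1-\delta)x^2-r^2/\delta$,
\[
  |\nabla^2f|^2\ge(1-\delta)\sum_a(\tau_a\xi_a)^2-\delta|\xi|^2\qquad\text{on }\M .
\]
By \eqref{eq:ric}, \eqref{eq:hess2} and \eqref{eq:taub},
\[
  (\Ric+\nabla^2\Phi)(\xi,\xi)\ge(1-\delta)\sum_a(\tau_ab_a)\xi_a^2-O(\delta)|\xi|^2\qquad\text{on }\G .
\]
Off $\G$ this holds with $n^C$ in place of $O(\delta)$. Insert both bounds into \eqref{eq:bochner} and use \eqref{eq:oned} with $g=\xi_a$. We find
\[
  \int(Lf)^2d\mu\ge\bigl((1-\delta)B^{-2}-O(\delta)\bigr)\int|\xi|^2d\mu-n^Ce^{-\gamma n}\sup|\xi|^2 .
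\]
For small $\delta$ this is (b), with $\lambda=1/(2B^2)$.

\subsection{When the entries are nearly Gaussian}

Put $V(x)=U(x)-x^2/2$. Then $|V''|\le\omega_0$ and $\E V'(W_{11})=0$, so
\begin{equation}\label{eq:V}
  |V'(x)|\le\omega_0(1+|x|).
\end{equation}
By the sub-Gaussian norm bound, there is $C_2=C_2(c)$ such that the event
\[
  \G=\bigl\{\|W\|\le C_2\sqrt n,\ \ \|V'(W)\|\le C_2\omega_0\sqrt n\bigr\}
\]
fails with probability at most $e^{-2n}$. Take $\gamma=1$, and call $A$ regular if $\mu_A(\G^c)\le e^{-n}$. Since $\|A\|=\|W\|/\sqrt n$, a regular $A$ has $\|A\|\le C_2$. This gives (a).

The function $|AX|^2$ is constant on $\M$, so $U$ may be replaced by $V$ in \eqref{eq:hess}. On $\G$, therefore,
\[
  \Ric+\nabla^2\Phi\ge\frac{n-2}{4n}-2C_2^2\omega_0\ge\frac18
\]
if $\omega_0$ is small. Now (b) follows from \eqref{eq:bochner} and (a). For a local rotation, \eqref{eq:V} gives $|\Phi(XR)-\Phi(X)|\le C\omega_0(p+\|W\|^2)$. For small $\omega_0$ this is at most $n/2$ on $\G$, which proves (c). The proof of Lemma \ref{lem:curv} is complete.

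\subsection{The diffusion forgets the columns}

From now on we treat the two settings together. Put $P=P_{n^2}$. Given $(A,X)$, let $\tilde X$ have the law $P(X,\cdot)$. Then $(A,\tilde X)$ has the same law as $(A,X)$. For a function $f$ on $\M$, write $\|f\|_*=\sup|f|+\sup|\nabla f|$.

\begin{lem}\label{lem:mix}
If $A$ is regular and $f$ is smooth, then $\|Pf\|_*\le n^C\|f\|_*$ and
\begin{align}
  \int|\nabla Pf|^2d\mu&\le n^Ce^{-\gamma n}\|f\|_*^2,\label{eq:slow}\\
  \int\bigl(P(f^2)-(Pf)^2\bigr)d\mu&\le\frac1\lambda\int|\nabla f|^2d\mu+n^Ce^{-\gamma n}\|f\|_*^2 .\label{eq:weakP}
\end{align}
Inequality \eqref{eq:weakP} also holds for Lipschitz $f$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:curv}(a) we may take $\kappa=n^C$ in \eqref{eq:grad}. For $s\le1/\kappa$ use the first inequality there. For $s>1/\kappa$ apply the second, at time $1/\kappa$, to $P_{s-1/\kappa}f$. This gives $\sup|\nabla P_sf|\le n^C\|f\|_*$ for all $s\ge0$.

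Let $J(s)=\int|\nabla P_sf|^2d\mu$. By Lemma \ref{lem:curv}(b),
\[
  J'(s)=-2\int(LP_sf)^2d\mu\le-2\lambda J(s)+n^Ce^{-\gamma n}\|f\|_*^2 .
\]
Thus $J(s)\le e^{-2\lambda s}J(0)+n^Ce^{-\gamma n}\|f\|_*^2$. Taking $s=n^2$ gives \eqref{eq:slow}. The left side of \eqref{eq:weakP} equals $2\int_0^{n^2}J(s)\,ds$, so \eqref{eq:weakP} follows too. It extends to Lipschitz functions by approximation.
\end{proof}

\begin{lem}\label{lem:overlap}
For every $m\ge1$ there is $C$ such that $\E|x_j\cdot\tilde x_l/n|^{2m}\le Cn^{-m}$ for all $j,l$.
\end{lem}

\begin{proof}
Since $|x_j\cdot\tilde x_l|\le n$, we may discard events of negligible probability. Fix a regular $A$. All expectations in this proof are conditional on $A$.

\medskip\noindent\emph{Step 1: the mean of $\tilde x_l$ given $X$.}
Let $g_l=Px_l$, a function from $\M$ to $\R^d$. Given $j\ne l$, let $\Pi$ be the matrix of a three-cycle with $\Pi e_l=e_j$. The map $X\mapsto X\Pi$ is an isometry of $\M$ which preserves $\Phi$. It therefore commutes with $P$, and $g_l(X\Pi)=g_j(X)$.

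Join $I$ to $\Pi$ by a path of local rotations $R_t$, $0\le t\le1$, of bounded speed. Then
\[
  |g_j(X)-g_l(X)|\le C\sqrt n\int_0^1|\nabla g_l|(XR_t)\,dt .
\]
Let $\mathcal E$ be the set on which the inequality of Lemma \ref{lem:curv}(c) holds. Rotations preserve volume, so \eqref{eq:slow} gives
\[
  \int_{\mathcal E}|\nabla g_l|^2(XR_t)\,d\mu(X)\le e^{\gamma n/2}\int|\nabla g_l|^2d\mu\le n^Ce^{-\gamma n/2}.
\]
Hence $\max_{j,l}|g_j-g_l|\le1$ outside a set of negligible measure. On the other hand $|\sum_jx_j|\le\|X\|\sqrt n=n$, and so $|\sum_jg_j|\le n$. We conclude that, outside a set of negligible measure,
\begin{equation}\label{eq:meancol}
  |g_l(X)|\le2 .
\end{equation}

\medskip\noindent\emph{Step 2: the variances given $X$.}
Inequality \eqref{eq:weakP} is an average over $X$, for a fixed test function. We need a test function which depends on $X$.

Fix $q\le m$. Let $f=x_l^{\otimes q}$, regarded as a column of $d^q$ functions $f_r$, and let $\Gamma$ be the matrix with entries $\langle\nabla f_r,\nabla f_{r'}\rangle$. Define the symmetric matrix function
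\[
  Q=P(ff^T)-(Pf)(Pf)^T-\lambda^{-1}P\Gamma ,
\]
and let $Q_+$ be its positive part. By Lemma \ref{lem:mix}, $\|Q\|_*\le n^C$ and $\int|\nabla Q|^2d\mu$ is negligible. The same is true of $Q_+$, because taking the positive part is $1$-Lipschitz for the Euclidean norm. By the spectral theorem,
\[
  \E|Q_+(\tilde X)-Q_+(X)|^2=2\int\langle Q_+,(1-P)Q_+\rangle\,d\mu\le2n^2\int|\nabla Q_+|^2d\mu ,
\]
and this is negligible as well.

Apply \eqref{eq:weakP} to each coordinate of the vector $Q_+f$ and add. Up to a negligible error, the result is
\[
  \E\tr\operatorname{Cov}\bigl(Q_+(\tilde X)f(\tilde X)\,\big|\,X\bigr)\le\lambda^{-1}\,\E\,|\nabla(Q_+f)|^2(\tilde X).
\]
All the functions here are bounded by $n^C$. So at a negligible cost we may drop the terms containing $\nabla Q_+$, and replace $Q_+(\tilde X)$ by $Q_+(X)$ on both sides. What remains says that $\E\tr(Q_+QQ_+)=\E\tr Q_+^3$ is negligible. Therefore $Q(X)\le I$ outside a set of negligible measure.

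\medskip\noindent\emph{Step 3: moments.}
Take $X$ such that \eqref{eq:meancol} holds and $Q(X)\le I$ for every $q\le m$. For an arbitrary unit vector $y\in\R^d$, put $w_q=\E[(y\cdot\tilde x_l)^q\,|\,X]$. The function $y\cdot x_l$ has gradient of length at most $1$. Testing $Q(X)\le I$ on the unit vector $y^{\otimes q}$ thus gives
\[
  w_{2q}\le w_q^2+\lambda^{-1}q^2w_{2q-2}+1 .
\]
Here $w_0=1$, $|w_1|\le2$, and $|w_q|\le1+w_{2q-2}$ for $q\ge2$. By induction, $w_{2m}\le C$. Choose $y$ parallel to $x_j$ and use $|x_j|\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
In (S), complete the rows of $X/\sqrt n$ to an orthogonal matrix $O$, choosing the remaining $n-p$ rows uniformly at random. In (N), $O=X/\sqrt n$ is already orthogonal. In both cases $Y=WO^T$ is a function of $A$. Let $o_j$ be the columns of $O$, so that $E_{ij}O^T=e_io_j^T$, and put
\[
  \Theta=\sum_{i,j}h(W_{ij})\,(e_io_j^T)^{\otimes m}.
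\]
By equivariance, the sum in \eqref{eq:key} equals $\E\langle\D(Y),\E[\Theta|A]\rangle$, and $|\D(Y)|=|\D(W)|$. By the Cauchy--Schwarz inequality, it remains to bound $\E\bigl|\E[\Theta|A]\bigr|^2$.

Define $\tilde W$, $\tilde O$ and $\tilde\Theta$ in the same way from $(A,\tilde X)$, using an independent completion. The operator $P$ is non-negative definite and fixes constants. Hence $(\int f\,d\mu)^2\le\int fPf\,d\mu$ for every $f\in L^2(\mu)$. Apply this to the coordinates of $\E[\Theta|A,X]$. It gives
\begin{equation}\label{eq:replica}
  \E\bigl|\E[\Theta|A]\bigr|^2\le\E\langle\Theta,\tilde\Theta\rangle
  =\sum_{i=1}^p\sum_{j,l=1}^n\E\,h(W_{ij})h(\tilde W_{il})\,(o_j\cdot\tilde o_l)^m .
\end{equation}

The first $d$ coordinates contribute $x_j\cdot\tilde x_l/n$ to $o_j\cdot\tilde o_l$. In (S), the remaining coordinates contribute the inner product of two conditionally independent, rotation invariant vectors of length at most $1$ in $\R^{n-p}$. Its $2m$-th moment is at most $C(n-p)^{-m}$. With Lemma \ref{lem:overlap}, we obtain $\E|o_j\cdot\tilde o_l|^{2m}\le Cn^{-m}$. Since $\tilde W$ has the law of $W$, H\"older's inequality bounds \eqref{eq:replica} by $Cpn^{2-m/2}(\E h(W_{11})^4)^{1/2}$. This proves \eqref{eq:key}.
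\end{proof}

\section{Proof of Theorems \ref{thm1}, \ref{thm2}, \ref{thm3} and \ref{thm4}}\label{sec:proof}

Fix a smooth function $\chi$ with $0\le\chi\le1$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Fix also smooth functions $\phi_0,\dots,\phi_k$ supported in $[-1,1]$ such that $\int x^i\phi_j\,dx=\delta_{ij}$ for $0\le i,j\le k$.

\subsection{When $p/n$ is small}\label{sec:small}

We prove Theorem \ref{thm1}. We may assume that $n$ is large. Put $u=n^{-2\epsilon/(k+1)}$.

\medskip\noindent\emph{Step 1: a Gaussian component.}
Let $\mathcal Ag=g''+(xg)'$. If $w$ has density $g$, then $e^{-u}w+\sqrt{1-e^{-2u}}\,G_{11}$ has density $e^{u\mathcal A}g$. By admissibility, $\mathcal A^l\rho=q_l\rho$, where $q_l$ and its derivatives grow at most polynomially. For a fixed integer $r$, put
\[
  \sigma^\circ=\sum_{l=0}^{r-1}\frac{(-u)^l}{l!}\mathcal A^l\rho .
\]
The derivative of $e^{u\mathcal A}\sigma^\circ$ with respect to $u$ is $e^{u\mathcal A}(-u)^{r-1}\mathcal A^r\rho/(r-1)!$. Since $e^{u\mathcal A}$ contracts $L^1$, we get $\|e^{u\mathcal A}\sigma^\circ-\rho\|_{L^1}\le Cu^r$. Moreover,
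\[
  \int x^j\mathcal Ag\,dx=\int\bigl(j(j-1)x^{j-2}-jx^j\bigr)g\,dx .
\]
So $\sigma^\circ$ has mass $1$, mean $0$ and variance $1$, and its first $k$ moments are determined by those of $\rho$.

To obtain a positive function, define
\[
  \sigma_0=\rho\Bigl(1+\chi\Bigl(\frac x{\log n}\Bigr)\sum_{l=1}^{r-1}\frac{(-u)^l}{l!}q_l\Bigr)+\sum_{j=0}^kt_j\phi_j ,
\]
with the $t_j$ chosen so that $\sigma_0$ and $\sigma^\circ$ have the same moments of orders $0,\dots,k$. Since $\rho$ has sub-Gaussian tails, the $t_j$ and $\|\sigma_0-\sigma^\circ\|_{L^1}$ are negligible. The function $\sigma_0/\rho-1$ and its first two derivatives tend to zero uniformly on $\R$. In particular, $\sigma_0$ is a positive density.

Construct $\sigma_1$ from $\hat\rho$ in the same way. Then $\sigma_0$ and $\sigma_1$ have the same first $k$ moments. If $r$ is large enough,
\begin{equation}\label{eq:reverse}
  \|e^{u\mathcal A}\sigma_0-\rho\|_{L^1}+\|e^{u\mathcal A}\sigma_1-\hat\rho\|_{L^1}\le n^{-k-2}.
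\end{equation}

\medskip\noindent\emph{Step 2: a path with constant moments.}
For $0\le s\le1$, let $\ell_s=(1-s)\sigma_0+s\sigma_1$ and $g_s=\sigma_0^{1-s}\sigma_1^s$, so that $g_s\le\ell_s$. With $\chi_R(x)=\chi(x/R)$, put
\begin{equation}\label{eq:path}
  \sigma_s=\chi_R\ell_s+(1-\chi_R)g_s+\sum_{j=0}^kt_j(s)\phi_j,\qquad
  t_j(s)=\int x^j(1-\chi_R)(\ell_s-g_s)\,dx .
\end{equation}
At $s=0$ and $s=1$ this agrees with the previous definitions. The moments of $\sigma_s$ of orders $0,\dots,k$ are those of $\ell_s$, and so do not depend on $s$.

As $R\to\infty$, we have $t_j(s)\to0$ uniformly in $s$ and in large $n$. Fix $R\ge1$ so that the last sum in \eqref{eq:path} is at most $\ell_s/2$ in absolute value. Then $\sigma_s>0$. The function $\log(\sigma_s/g_s)$ vanishes outside $[-2R,2R]$, and it is uniformly bounded together with its first two derivatives. Conditions \eqref{eq:class} are preserved by convex combinations of potentials. Hence $\sigma_s\in\CC_K$ for some $K$ depending only on $\rho$, $\hat\rho$ and $k$. We take $c_0=c_0(K)$ from Section \ref{sec:overlap}.

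By \eqref{eq:path} and Lemma \ref{lem:stein}(i), the function $\psi_s=\partial_s\log\sigma_s$ satisfies
\begin{equation}\label{eq:psi}
  |\psi_s(x)|\le C(1+x^2),\qquad\int x^j\psi_s\sigma_s\,dx=0\quad(0\le j\le k).
\end{equation}

\medskip\noindent\emph{Step 3: comparison.}
Let $F(W)$ be a measurable function of $WW^T$ with $|F|\le1$. Put $\Psi(s)=\E N_uF(W)$, where the entries of $W$ have density $\sigma_s$. By \eqref{eq:reverse}, $\Psi(0)$ and $\Psi(1)$ are within $pn^{-k-1}$ of $\E F(Z)$ and $\E F(\hat Z)$, respectively.

Let $m=k+1$. By \eqref{eq:psi} and Lemma \ref{lem:stein}(ii), applied to one entry at a time,
\[
  \Psi'(s)=\sum_a\E\,\psi_s(W_a)N_uF(W)=\sum_a\E\,h_s(W_a)\,D^mN_uF(W)[E_a,\dots,E_a],
\]
where $|h_s(x)|\le C(1+x^2)$. The function $N_uF$ is invariant under $W\mapsto WO$, so $D^mN_uF$ is equivariant. By Lemma \ref{lem:hermite}, its norm is at most $Cu^{-m/2}=Cn^\epsilon$. Proposition \ref{prop:key} now gives
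\[
  |\Psi'(s)|\le Cp^{1/2}n^{(3-k)/4+\epsilon}.
\]
Integrating over $s$ and taking the supremum over $F$ proves Theorem \ref{thm1}.

\subsection{When the entries are nearly Gaussian}

To prove Theorem \ref{thm2}, construct $\sigma_0$ and $\sigma_1$ as above. For large $n$, the second derivatives of their potentials are within $2\omega$ of $1$. By \eqref{eq:V} and normalization, the potentials differ from the standard Gaussian one by at most $C\omega(1+x^2)$.

Use the path \eqref{eq:path} with $\chi_R$ replaced by $0$. For small $\omega$ we then have $t_j(s)=O(\omega)$. So $\sigma_s$ is a positive density with $|(-\log\sigma_s)''-1|\le C\omega$, where $C$ depends only on $k$, and \eqref{eq:psi} still holds. Choose $\omega$ so small that $C\omega\le\omega_0(c)$. Step 3 of Section \ref{sec:small} now applies in the setting (N), and proves the theorem.

\subsection{When the moments are not matched}

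We prove Theorem \ref{thm3}. Let $\nu$ be the law of $G$, let $f$ be the density of $Z$ with respect to $\nu$, and let $f_u=N_uf$. Average over Haar measure to define
\[
  \bar f_u(Y)=\int_{O(n)}f_u(YO)\,dO,\qquad S_u=\nabla\log\bar f_u,\qquad I(u)=\int|S_u|^2\bar f_u\,d\nu .
\]
Averaging does not change the law of $YY^T$, and it commutes with $N_u$. The data processing inequality and de Bruijn's identity \cite[Chapter 5]{BGL} give
\[
  H(ZZ^T\,|\,GG^T)\le\int\bar f_0\log\bar f_0\,d\nu=\int_0^\infty I(u)\,du .
\]

Put $\psi(x)=x-U'(x)$, so that $\nabla f(Y)=f(Y)\psi(Y)$. Relative Fisher information is convex and decreases along $N_u$. Hence
\[
  I(u)\le np\,\E\psi(Z_{11})^2\le Cnp .
\]

For a second bound, note that $S_u(YO)=S_u(Y)O$. For $u>0$ the field $S_u$ grows at most linearly, as does the logarithmic gradient of any Gaussian convolution. Since $\nabla f_u=e^{-u}N_u\nabla f$,
\[
  I(u)=\int\langle S_u,\nabla f_u\rangle\,d\nu=e^{-u}\sum_a\E\,\psi(Z_a)\,(N_uS_u)_a(Z).
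\]
By Lemma \ref{lem:stein}(i), $\psi$ is orthogonal to $1$ and $x$. Lemma \ref{lem:stein}(ii) therefore turns the last sum into the sum in \eqref{eq:key}, for the equivariant trilinear form
\[
  \D[\xi_1,\xi_2,\xi_3]=\bigl\langle D^2N_uS_u[\xi_1,\xi_2],\,\xi_3\bigr\rangle .
\]
By Lemma \ref{lem:hermite}, $\E|\D(Z)|^2\le u^{-2}\,\E N_u|S_u|^2(Z)=u^{-2}I(u)$. Proposition \ref{prop:key} with $m=3$ gives $I(u)\le Cp^{1/2}n^{1/4}u^{-1}I(u)^{1/2}$, that is,
\[
  I(u)\le Cp\sqrt n\,u^{-2}.
\]
Use the first bound for $u\le n^{-1/4}$ and the second for $u>n^{-1/4}$. The integral of $I$ is then at most $Cpn^{3/4}$.

\subsection{When universality fails}

We prove Theorem \ref{thm4}(i). Choose a $1$-Lipschitz function $g$ with $|g|\le1$, $\E g(G_{11})=0$ and $\beta=\E g(Z_{11})>0$. Let
\[
  \Omega=\Bigl\{Y\in\R^{p\times n}:\max_{O\in O(n)}\sum_ag\bigl((YO)_a\bigr)>\frac{\beta np}2\Bigr\}.
\]
Membership in $\Omega$ depends only on $YY^T$, since $YY^T$ determines $Y$ up to right multiplication by an orthogonal matrix. Taking $O=I$, we see that $\PP(Z\in\Omega)\to1$.

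The group $O(n)$ has a $\beta/8$-net in the operator norm with at most $(24/\beta)^{n^2}$ points. If $|G|\le2\sqrt{np}$, then replacing $O$ by a nearest point of the net changes $\sum_ag((GO)_a)$ by at most $\beta np/4$. For each fixed $O$, the array $GO$ is standard Gaussian. Hoeffding's inequality and Gaussian concentration give
\[
  \PP(G\in\Omega)\le(24/\beta)^{n^2}e^{-\beta^2np/32}+e^{-np/2}\le2e^{-\beta^2np/64},
\]
provided that $p\ge c_1n$ with $c_1=64\beta^{-2}\log(24/\beta)$. So the total variation distance tends to $1$. The entropy bound follows from
\[
  H(ZZ^T\,|\,GG^T)\ge\PP(Z\in\Omega)\log\frac1{\PP(G\in\Omega)}-\log2 .
\]

For part (ii), let $D_i=((ZZ^T)_{ii}-n)/\sqrt n$. These variables are i.i.d., and $\E D_i^3=n^{-1/2}\E(Z_{11}^2-1)^3$. All their moments converge to those of a centered Gaussian of variance $v=\E Z_{11}^4-1>0$. By Lyapunov's theorem,
\[
  \frac1{\sqrt p}\sum_{i=1}^pD_i^3
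\]
converges in law to a Gaussian with mean $\sqrt c\,\E(Z_{11}^2-1)^3$ and variance $15v^3$. If the first five moments of $\rho$ and $\hat\rho$ agree and the sixth moments differ, the two limits have different means. This proves (ii).

\end{document}
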